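# Positional Strategies for Infinite Justification Systems with Countably Many Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Justification theory explains the truth value of a fact by a graph of rule applications. Such explanations behave well when an associated game has an optimal pair of positional strategies. Marynissen, Bogaerts and Denecker proved that such a pair exists for finite systems with a monotone and selective branch evaluation, and asked about the infinite case.

We treat systems of any cardinality in which the value of a branch depends only on the types of its facts, with countably many types of defined facts. Our first contribution extends their theorem. It replaces finiteness by an additional selectivity condition and by the existence of positional optimal pairs in *transient* games, where no play offers infinitely many choices at one type. Both requirements hold automatically in their finite setting. Our second contribution is an exact criterion: all games over a countably typed evaluation have positional optimal pairs if and only if its one-player games and its transient games do. The criterion assumes no monotonicity, prefix-independence or Borel measurability.

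## 1 Introduction

Justification theory (Denecker et al. 2015) describes the semantics of rule-based languages through explanations. A justification records which rule supports each fact, and a branch evaluation judges each chain of reasons. For some evaluations, the best explanation of a fact does not match the best explanation of its negation. Determining when they match is the *consistency problem*.

Marynissen et al. (2018) proved consistency for the four standard evaluations of logic programming. A general criterion was then given by Marynissen, Bogaerts and Denecker (2020), henceforth MBD. Building on Gimbert and Zielonka (2005), they showed that monotone and selective evaluations yield positional optimal pairs in *finite* justification games. They left open the infinite case, which arises as soon as a program has an infinite grounding. Marynissen and Bogaerts (2022) later addressed tree-like justifications and recorded the graph-like problem as open.

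Games on infinite graphs are best understood when edges are coloured. There, the prefix-independent objectives that are positional for both players are the parity objectives (Colcombet and Niwiński 2006), and it suffices to test one-player games (Kopczyński 2008). Casares and Ohlmann (2024) also treat objectives that depend on prefixes.

A branch evaluation, however, reads vertices, and may distinguish infinitely many of them. For vertex colours, Grädel and Walukiewicz (2006) classified the positional Muller conditions over countably many colours. Closest to our work, Berthon and Le Roux (2026) proved that one-player games suffice for prefix-independent objectives over *finitely* many vertex colours, and that their equivalence needs finiteness.

This paper contributes the following.

- We extend the theorem of MBD to games of any size over countably many types (Theorem 5.4). We weaken monotonicity and add two hypotheses that are automatic in the finite case.
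- For an arbitrary evaluation over countably many types, we prove that one-player games and transient games together decide whether all games have positional optimal pairs (Theorem 5.7).
- We derive a consistency criterion for frames with countably many defined facts that mentions only branches (Corollary 6.2).
- We show that countability cannot be removed from Theorem 5.4 (Example 6.4).

The proofs are in the appendix, where we also credit the techniques they borrow.

## 2 Justification systems

A fact space contains the truth values $\mathcal L=\{\mathbf f,\mathbf u,\mathbf t\}$, ordered by $\mathbf f<_t\mathbf u<_t\mathbf t$, and carries a negation ${\sim}$. A *justification frame* specifies a set of *defined* facts, closed under ${\sim}$ and disjoint from $\mathcal L$. The other facts are *open*. Each defined fact $x$ has a nonempty family of nonempty sets of facts, its *cases*. We write $x\leftarrow A$ when $A$ is a case of $x$.

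A *selection function* for $x$ picks an element of each case of $x$. Following Marynissen and Bogaerts (2022), a frame is *complementary* if, for every defined $x$:

- **(C1)** for each selection function $s$ for $x$, some case of ${\sim}x$ is contained in ${\sim}\mathrm{Im}(s)$;
- **(C2)** each case of $x$ meets ${\sim}A$, for each case $A$ of ${\sim}x$.

The *dependency graph* has a *step* $x\to y$ whenever $y$ lies in a case of $x$. A *branch* is a maximal path starting in a defined fact. Given a branch evaluation $\mathcal B$ and an interpretation $\mathcal I$, a branch $b$ has the value $\mathcal I(\mathcal B(b))\in\mathcal L$. The evaluation *respects negation* if $\mathcal B({\sim}b)={\sim}\mathcal B(b)$ for all $b$.

A *graph-like justification* of $x$ chooses one case for each defined fact that it reaches from $x$. In a *tree-like* justification, the choice may depend on the path from $x$. The value of a justification is the least value of its branches from $x$. The best values of the two kinds are $\mathrm{SV}_g(x,\mathcal I)$ and $\mathrm{SV}_t(x,\mathcal I)$.

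In the *justification game*, player $\mathbf T$ chooses a case of the current fact and player $\mathbf F$ chooses the next fact from that case. A positional strategy fixes, at each defined fact, a case (for $\mathbf T$) or a selection function (for $\mathbf F$).

**Definition 2.1.** Positional strategies $\sigma$ for $\mathbf T$ and $\tau$ for $\mathbf F$ form a *positional optimal pair* if each defined $x$ has a value $v(x)$ such that all plays from $x$ allowed by $\sigma$ have value at least $v(x)$, and all those allowed by $\tau$ have value at most $v(x)$.

This is the optimality of MBD for plays starting in defined facts, which are the plays that determine supported values. We read their main theorem accordingly. Its hypotheses are recalled in Section 5.

**Theorem 2.2 (MBD).** *A finite justification game with a monotone and selective evaluation has a positional optimal pair.*

## 3 Research questions

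Theorem 2.2 fails for infinite frames in two different ways.

**Example 3.1.** Take the rules $x\leftarrow y_n$ and $y_n\leftarrow x$ for $n\in\mathbb N$. Let a branch be true if it contains infinitely many distinct facts, and false otherwise. This evaluation is monotone and selective. Player $\mathbf T$ achieves $\mathbf t$ by varying $n$, but every positional strategy yields $\mathbf f$.

**Example 3.2.** For $n\in\mathbb N$, take
$$x_n\leftarrow a_n,b_n;\quad a_n\leftarrow y_n;\quad b_n\leftarrow y_n;\quad y_n\leftarrow a'_n;\quad y_n\leftarrow b'_n;\quad a'_n\leftarrow x_{n+1};\quad b'_n\leftarrow x_{n+1}.$$
Let a branch be true if its primed letter repeats its unprimed letter for almost all $n$, and false otherwise. Player $\mathbf T$ achieves $\mathbf t$ by copying $\mathbf F$, which no positional strategy can do. The frame is acyclic, so no condition on loops detects this obstruction.

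> **Research question 1:** which hypotheses, automatic for finite systems, can replace finiteness in Theorem 2.2?

> **Research question 2:** must every failure of positional optimality already show up in a one-player game, as in Example 3.1, or in a game without recurring choices, as in Example 3.2?

## 4 Games over types

Types record what an evaluation can observe about a fact.

**Definition 4.1.** A *scheme* is a directed graph $D$ with a map $\mathrm{val}$ from its branches to $\mathcal L$. Its vertices are *types*. A type is *defined* if it has an outgoing edge, and *open* otherwise. A branch is a maximal path from a defined type. The scheme is *countable* if it has countably many defined types.

An *arena* over $D$ is a set of typed positions in which exactly the positions of defined type have cases, as in a frame, and every step projects to an edge of $D$. The value of a play is the value of its sequence of types.

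Definition 2.1 applies to arenas unchanged. Every justification game is an arena over its own dependency graph, with each fact as its own type. This scheme is countable if there are countably many defined facts. If the evaluation observes only the signs and truth values of facts, finitely many types suffice, whatever the size of the frame.

**Definition 4.2.** An infinite path is *transient* if each type occurs on it finitely often. A position is *forced* if only one maximal path starts in it. An arena is *transient* if each of its infinite paths is transient or reaches a forced position. It is a *one-player* arena if all cases are singletons, or if every defined position has just one case.

We concatenate paths at their common endpoint. A path without edges is *trivial*. A *loop* at $z$ is a nontrivial finite path from $z$ to $z$. A scheme is *transitive* if $\mathrm{val}(pb)=\mathrm{val}(b)$ for every branch $b$ and every finite path $p$ leading to its start.

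## 5 Positional optimal pairs

*Conditions on the evaluation.* A scheme is *monotone* in the sense of MBD if $\mathrm{val}(b)\le_t\mathrm{val}(b')$ implies $\mathrm{val}(pb)\le_t\mathrm{val}(pb')$ for branches with the same start. We need less.

**Definition 5.1.** A *residual* at a defined type $z$ is a set
$$\{b\text{ a branch from }z:\ \mathrm{val}(pb)\ge_t\theta\},$$
where $\theta\in\mathcal L$ and $p$ is a possibly trivial finite path ending in $z$. A scheme is *weakly monotone* if the residuals at each defined type form a finite chain under inclusion.

In a monotone scheme, every nonempty residual has the form $\{b:\mathrm{val}(b)\ge_t\theta'\}$. Monotone schemes are therefore weakly monotone.

**Definition 5.2.** Let $\mathcal C$ be a set of branches with the same start as $b$. We say that $\mathcal C$ *brackets* $b$ if, for every finite path $p$ leading to that start, there are $b_*,b^*\in\mathcal C$ with
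$$\mathrm{val}(pb_*)\le_t\mathrm{val}(pb)\le_t\mathrm{val}(pb^*).$$

A scheme is *selective*, as in MBD, if $M^\omega\cup N^\omega\cup K$ brackets every branch in $(M\cup N)^*K\cup(M\cup N)^\omega$. Here $M,N$ range over sets of loops at one type and $K$ over sets of branches from that type.

A scheme is *$\omega$-selective at* a branch $b$ if both of the following hold.

- **(S1)** If $b=\ell_0\ell_1\cdots$ for loops $\ell_i$ at one type, then the branches $\ell_i^\omega$ bracket $b$.
- **(S2)** Suppose $b=\ell_0e_0\ell_1e_1\cdots$, where $c=e_0e_1\cdots$ is a finite or infinite branch with edges $e_i$, and each $\ell_i$ is a loop or trivial. Then $c$ and the branches $e_0\cdots e_{i-1}\ell_i^\omega$, for nontrivial $\ell_i$, together bracket $b$.

It is *$\omega$-selective* if this holds at every branch.

Intuitively, (S1) says that nothing is gained by mixing loops, even infinitely many. Condition (S2) says that a player who takes detours might as well skip them all or repeat one forever. An $\omega$-selective scheme is selective: use (S1) for $(M\cup N)^\omega$, and (S2) followed by (S1) for $(M\cup N)^*K$.

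For a given arena, these conditions are needed only at some branches.

**Definition 5.3.** Fix an arena $G$ over $D$. A defined type is *shared* if at least two positions of $G$ carry it. An infinite branch of $D$ is *narrow* if some tail uses only finitely many types, none of them shared. Otherwise it is *wide*.

When each fact is its own type, the wide branches are those with infinitely many distinct facts.

*Existence of positional optimal pairs.* The proof starts from a strategy with memory and selects one occurrence of each position in it. Transient games provide an order on occurrences that is adequate for transient plays. Each type $k$ provides another order, adequate for plays that revisit $k$ forever. These orders can conflict. We reconcile them by coarsening the first order once for each $k$, along losing loops, and interleaving the coarsenings with the other orders. This gives our main theorem.

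**Theorem 5.4.** *Let $G$ be an arena, of any cardinality, over a countable scheme $D$. Suppose that*

1. *$D$ is weakly monotone and selective;*
2. *$D$ is $\omega$-selective at every wide branch;*
3. *every transient arena over $D$ has a positional optimal pair.*

*Then $G$ has a positional optimal pair.*

Examples 3.1 and 3.2 violate the second and third hypothesis, respectively. The third is often easy to verify. Call a scheme *parity at infinity* if, for each $\theta\in\{\mathbf u,\mathbf t\}$, its edges can be given priorities from a finite subset of $\mathbb N$ such that a transient branch has value at least $\theta$ exactly when its greatest recurring priority is even.

**Proposition 5.5.** *Every transient arena over $D$ has a positional optimal pair if (a) $D$ is weakly monotone with finitely many defined types, or (b) $D$ is transitive and parity at infinity.*

A finite justification game, typed by its own facts, has no wide branches. Theorem 5.4 and Proposition 5.5(a) thus recover Theorem 2.2 under a weaker assumption.

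**Corollary 5.6.** *A finite justification game with a weakly monotone and selective evaluation has a positional optimal pair.*

*An exact criterion.* For countable schemes, the second research question has a positive answer.

**Theorem 5.7.** *For every countable scheme $D$, the following are equivalent.*

1. *Every arena over $D$ has a positional optimal pair.*
2. *Every one-player arena and every transient arena over $D$ has one.*
3. *$D$ is weakly monotone and $\omega$-selective, and every transient arena over $D$ has one.*

The proof obtains weak monotonicity and $\omega$-selectivity from one-player arenas alone. With finitely many defined types, Proposition 5.5(a) then makes transient arenas redundant. This special case is the lift of Berthon and Le Roux (2026), without prefix-independence.

## 6 Consistency of infinite justification systems

As in MBD, positional optimal pairs give consistency.

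**Proposition 6.1.** *Suppose the frame is complementary, $\mathcal B$ respects negation, and the game for $\mathcal I$ has a positional optimal pair. Then, for every defined $x$,*
$$\mathrm{SV}_g(x,\mathcal I)=\mathrm{SV}_t(x,\mathcal I)={\sim}\mathrm{SV}_g({\sim}x,\mathcal I).$$

Theorem 5.4 and Proposition 5.5(b) now yield a criterion stated entirely in terms of branches.

**Corollary 6.2.** *Take a complementary frame with countably many defined facts and an evaluation that respects negation. Suppose that, under $\mathcal I$ and with each fact as its own type, the evaluation is transitive, selective, parity at infinity, and $\omega$-selective at all branches with infinitely many distinct facts. Then the equalities of Proposition 6.1 hold.*

As an application, consider signed frames and evaluations that distinguish circular reasoning from infinite regress. For $\gamma,\delta\in\mathcal L$, let $\mathcal B_{\gamma,\delta}$ map:

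- a finite branch to its last fact;
- a branch with a positive tail to $\gamma$ if some fact occurs infinitely often, and to $\delta$ otherwise;
- a branch with a negative tail to ${\sim}\gamma$ or ${\sim}\delta$ in the same way;
- every other branch to $\mathbf u$.

The well-founded evaluation is $\mathcal B_{\mathbf f,\mathbf f}$. The evaluation $\mathcal B_{\mathbf t,\mathbf f}$ accepts positive cycles but rejects positive infinite regress.

**Proposition 6.3.** *The equalities of Proposition 6.1 hold for all nine evaluations $\mathcal B_{\gamma,\delta}$ on every complementary frame with countably many defined facts.*

**Example 6.4.** Countability is essential. As positive facts, take the natural numbers and the nonempty sets $Y\subseteq\mathbb N$ of density zero. Use the rules $n\leftarrow\{Y:n\in Y\}$ and, for each $m\notin Y$, the rule $Y\leftarrow m$. Evaluate with $\mathcal B_{\mathbf f,\mathbf u}$. The proof of Proposition 6.3 gives all hypotheses of Theorem 5.4 except countability.

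From $0$, player $\mathbf T$ can always choose a number outside all sets seen so far. No fact then repeats, which gives $\mathbf u$.

Suppose some graph-like justification of $0$ were acyclic. List its numbers as $r_1,r_2,\dots$. Each $r_i$ has infinitely many numbers among its descendants, so we can choose one, $m_i\ge2^i$. The set $Y=\{m_i:i\ge1\}$ has density zero and is a child of each $m_i$. Its own child is some $r_j$, which closes a cycle through $r_j$, $m_j$ and $Y$.

Hence $\mathrm{SV}_g(0,\mathcal I)=\mathbf f$, whereas $\mathrm{SV}_t(0,\mathcal I)=\mathbf u$. In particular, there is no positional optimal pair.

## 7 Conclusion

We extended the theorem of MBD to infinite games over countably many types. For such evaluations, every obstruction to positional optimality appears in a one-player game or in a transient game.

Two limits remain. The condition on transient arenas is itself game-theoretic, and Proposition 5.5 verifies it only for two classes of evaluations. Also, Theorem 5.7 characterises positional optimal pairs. These suffice for consistency, but we do not claim that consistency requires them.

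## Appendix A Proofs

We work in ZFC. A path through typed vertices *spells* its sequence of types, and inherits adjectives such as "wide" from that sequence. A *copy* of a path of $D$ is a chain of fresh positions that spells it.

Besides Ramsey's theorem, we use two published results.

- Parity games with finitely many priorities, on arbitrary graphs, are determined. Each player has one positional strategy that wins from that player's whole winning region (Emerson and Jutla 1991; Zielonka 1998).
- Borel games on arbitrary trees are determined. Moreover, every Borel set $Z$ of plays can be *unravelled*. This means that there is a second game tree with a length-preserving projection to the first, such that the preimage of $Z$ is clopen and, for any winning condition, a winning strategy in the pulled-back game yields one for the same player in the original game (Martin 1985; Kechris 1995, Section 20.C).

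*Symmetry.* Given an arena $G$, let $G^*$ have the images of selection functions as its cases. The two arenas have the same steps. A positional strategy for $\mathbf T$ in $G^*$ gives one for $\mathbf F$ in $G$.

A positional strategy for $\mathbf F$ in $G^*$ also gives one for $\mathbf T$ in $G$ that allows no additional steps. Indeed, its answers at a position include a whole case of $G$, since otherwise some selection function would avoid them all.

Hence a positional optimal pair for $G^*$ gives one for $G$ under the reversed truth order. The hypotheses of Theorem 5.4 are thus invariant under reversal, and arguments for $\mathbf T$ apply to $\mathbf F$.

The first lemma is a one-player form of the induction of Gimbert and Zielonka (2005).

**Lemma A.1.** *Let $H$ be a graph typed over a selective scheme. Let $b$ be an infinite path through finitely many vertices of $H$, and $R$ a residual at its first type. There is an ultimately periodic path $b'$ in $H$, with the same start, such that $b'\in R$ if and only if $b\in R$.*

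*Proof.* Induct on the number of edges that recur in $b$. If no vertex has two recurring outgoing edges, then $b$ is ultimately periodic.

Otherwise, let $e,e'$ be such edges at $g$. Write $b=q\ell_0\ell_1\cdots$, with first-return loops at $g$ that use only recurring edges. Let $M$ contain those that begin with $e$, and $N$ the others. Selectivity gives a path in $qM^\omega\cup qN^\omega$ on the same side of $R$ as $b$. It has fewer recurring edges. ∎

### Loops in Boolean schemes

A scheme is *Boolean* if it uses only the values $\mathbf t$ (*good*) and $\mathbf f$ (*bad*), a finite branch is evaluated by its last type, and an infinite branch has the same value as its tails.

Up to and including Proposition A.9, $D$ is Boolean and $D,G$ satisfy the hypotheses of Theorem 5.4. We number the defined types $0,1,2,\dots$.

A loop $\ell$ is good or bad as $\ell^\omega$ is. An infinite branch *fails* if it is transient and bad, or if some tail is a concatenation of bad loops at one type.

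**Lemma A.2.**

- *(a) Rotating a loop preserves its value. Inserting finitely many good loops into a good loop gives a good loop, and likewise for bad loops.*
- *(b) A wide branch fails if and only if it is bad.*
- *(c) Inserting bad loops into a failing branch, finitely many at each point, gives a failing branch.*

*Proof.* (a) Rotation changes $\ell^\omega$ only by a prefix. Selectivity with singleton $M,N$ handles concatenation. An insertion is a concatenation after a rotation.

(b) The transient case holds by definition. Otherwise some type recurs. By Ramsey's theorem, a tail splits into loops that are all good or all bad. By (S1), every such splitting has the value of the branch.

(c) If the branch is not transient, use (a). Otherwise the result is wide, and it is bad by (S2). Now use (b). ∎

The next lemma is essentially due to Colcombet and Niwiński (2006) and Kopczyński (2008); see also Berthon and Le Roux (2026, Theorem 15). We prove the form we need.

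**Lemma A.3.** *For each shared type $k$, there is a map $\pi$ from the loops at $k$ onto a finite interval of $\mathbb N$ such that $\pi(\ell\ell')=\max(\pi(\ell),\pi(\ell'))$, and $\ell_0\ell_1\cdots$ is good exactly when $\limsup\pi(\ell_i)$ is even.*

*Proof.* All infinite concatenations of loops at $k$ are wide, so (S1) applies to them. For $\ell$ a loop at $k$ or the trivial path $\varepsilon$, let $C(\ell)$ be the set of loops $m$ with $\ell m$ good.

These sets form a chain. Otherwise there would be good $\ell m,\ell'm'$ and bad $\ell m',\ell'm$. Then $\ell m\ell'm'$ would be good and its rotation $(m\ell')(m'\ell)$ bad.

The chain is finite. Given a strictly increasing sequence $C(\ell_i)$, pick $m_i\in C(\ell_{i+1})\setminus C(\ell_i)$. Then $(\ell_0m_0)(\ell_1m_1)\cdots$ is bad, while its tail $(m_0\ell_1)(m_1\ell_2)\cdots$ is good. Decreasing sequences are excluded symmetrically.

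Write $\ell\sqsubseteq\ell'$ for $C(\ell)\subseteq C(\ell')$, and $\equiv$ for the associated equivalence. By rotation, concatenation on either side preserves $\sqsubseteq$. Good loops lie above $\varepsilon$ and bad loops below it. Equivalent loops $\ell,\ell'$ have the same value, because $\ell\ell$, $\ell\ell'$ and $\ell'\ell'$ do.

We claim that $\ell\ell\equiv\ell$. By symmetry assume $\ell$ is good, so $\ell\sqsubseteq\ell\ell$. If $\ell m$ were bad and $\ell\ell m$ good, nested insertions would make $\ell^nm^n$ bad and $\ell^{2n}m^n$ good for all $n\ge1$. Then $\ell,\ell^2,\ell^4,\dots$ would increase strictly, which is impossible.

Next, $\ell\ell'$ and $\ell'\ell$ are both equivalent to the same one of their factors.

- If both factors are good and $\ell\sqsubseteq\ell'$, then $\ell'\sqsubseteq\ell\ell'\sqsubseteq\ell'\ell'\equiv\ell'$.
- If $\ell$ is good, $\ell'$ is bad and $\ell\ell'$ is good, then $\ell\sqsubseteq\ell(\ell\ell')\equiv\ell\ell'\sqsubseteq\ell$.

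The same computations apply to $\ell'\ell$, and the remaining cases are dual.

Concatenation therefore acts on the finitely many classes of loops as the maximum of a linear order. Merge consecutive classes of equal value, and number the blocks consecutively with good blocks even. This defines $\pi$. Finally, regroup a tail of $\ell_0\ell_1\cdots$ into loops of priority $\limsup\pi(\ell_i)$ and apply (S1). ∎

### A strategy with memory

We use first-cycle games (Ehrenfeucht and Mycielski 1979; Aminof and Rubin 2017).

**Lemma A.4.** *The defined positions split into sets $X_{\mathbf T}$ and $X_{\mathbf F}$ as follows. There is a graph $S$ whose nodes lie over positions of $G$, with a node over every member of $X_{\mathbf T}$, such that:*

- **(G1)** *the successors of a node over a defined position $x$ lie over exactly the elements of one case of $x$, and nodes over open positions are leaves;*
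- **(G2)** *every branch of $S$ is good, and none fails;*
- **(G3)** *for each finite set $Y$ of unshared types, there is a bound on the number of distinct nodes on any path with all its types in $Y$.*

*The same holds for $X_{\mathbf F}$, with good and bad exchanged and with images of selection functions in place of cases.*

*Proof.* Play in $G$ from a defined position, but stop at an open position or at the first repetition of a position. At a repetition, $\mathbf T$ wins if the loop just closed is good. Otherwise $\mathbf T$ wins if the branch is good. Pad stopped plays with dummy moves.

We first show that this game is determined. Let $Z$ be the Borel set of unstopped transient plays. An unstopped play outside $Z$ has a recurring type, which must be shared. By Lemma A.3, the winning set is Borel outside $Z$.

Unravel $Z$. Every play of the new game reaches a turn of $\mathbf T$ at which membership in $Z$ is settled. If it is settled negatively, the remaining game is Borel. If it is settled positively, the remaining turns of $\mathbf T$ form a transient arena, which is determined by hypothesis 3. The game of reaching the first such turn is clopen. The new game is therefore determined, and so is the original.

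Let $X_{\mathbf T}$ and $X_{\mathbf F}$ be the winning regions. For each $x\in X_{\mathbf T}$, fix a winning strategy. Take as nodes the repetition-free paths from $x$ that it allows, each lying over its last position. A move to a new position gives a *forward edge*. A repetition gives a *back edge* to the prefix ending in the repeated position. Let $S$ be the disjoint union of these graphs. Then (G1) holds. For $\mathbf F$, fix for each possible answer one case that provokes it, so that a path again determines its history.

For (G3), let such a path start at $g$. Each of its nodes consists of a prefix of $g$ ending in a position with type in $Y$, followed by a repetition-free sequence of such positions. There are at most $|Y|$ such positions, which gives the bound.

Every closed path in $S$ is good. To see this, start it at a shortest node. Its first back edge closes a cycle that has just been traversed, and this cycle is good because the strategy wins. Delete the cycle, and use induction and Lemma A.2(a).

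For (G2), finite branches are good because the strategy wins. A narrow branch visits finitely many nodes by (G3), so it is good by Lemma A.1. If it failed, two cut points of its splitting would coincide, giving a bad closed path.

A wide branch on which some node recurs is good by (S1). If no node recurs, take the last visit to a shortest node on the branch. The next edge is a forward edge, and all later nodes extend its target. Repeat from the last visit to that target. This presents a tail as an infinite forward path with closed paths inserted. The forward path is a tail of a winning play, so (S2) shows that the branch is good. In either case, it does not fail by Lemma A.2(b). ∎

### Ordering the occurrences of a type

Fix $S$. The *fibre* of a defined type is the set of nodes of that type. An *order* is a well-founded total preorder on each fibre under consideration.

A *walk* follows edges of $S$ and may also *jump* within a fibre. It spells only its edges, and an infinite walk must contain infinitely many edges. In a *$\preceq$-walk*, every jump from $g$ to $g'$ satisfies $g'\preceq g$. Such a jump is *neutral* if also $g\preceq g'$, and *strict* otherwise. A walk is *above $k$* if all its types are at least $k$.

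The next proof extracts an order from a choice function, as Ohlmann (2023) does. It also uses a standard partition argument for trees; compare Rubin and Shelah (1987).

**Lemma A.5.** *There is a well-order $\le$ on each fibre such that every transient $\le$-walk is good.*

*Proof.* Let $\Lambda$ consist of a dummy element and all choice functions on the nonempty subsets of a fibre. Choose an infinite regular cardinal $\kappa>|\Lambda^\omega|$. For finite sequences of ordinals, write $s\rightsquigarrow s'$ if $s'$ is lexicographically at most $s$ on their common length, and strictly smaller there when $|s'|\ge|s|$.

Build an arena with positions $(X,s)$ of type $n$, where $X$ is a nonempty subset of fibre $n$ and $s\in\kappa^{n+1}$. Each $g\in X$ provides a case. It contains all $(X',s')$ such that $X'$ contains a successor of $g$ and $s\rightsquigarrow s'$. It also contains the start of a copy of some maximal path of $S$ from a successor of $g$.

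This arena is transient. On a path through positions $(X,s)$ with least recurring type $k$, the first $k+1$ entries of $s$ would eventually never increase lexicographically, and would decrease each time the path leaves $k$.

Player $\mathbf T$ wins everywhere, by (G2), by always choosing a successor of the previously chosen node. Hypothesis 3 gives a positional strategy that wins everywhere. It colours each $s\in\kappa^{n+1}$ with a choice function on fibre $n$. Sequences of other lengths receive the dummy colour.

For $\lambda\in\Lambda^\omega$, consider the following closed game. In each round, I names an ordinal below $\kappa$ and II answers with a larger one below $\kappa$. II wins if, for all $n$, her first $n+1$ answers have colour $\lambda(n)$.

If I had a winning strategy for every $\lambda$, then II could answer above all those strategies at once. Her answers would have some colour sequence $\lambda$, defeating the strategy for that $\lambda$. So II wins for some $\lambda$. Her strategy has unboundedly many possible answers in each round. It therefore yields a map $\iota:\mathbb N^{<\omega}\to\kappa^{<\omega}$ that preserves length, initial segments and strict lexicographic order, and whose values of length $n+1$ have colour $\lambda(n)$.

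Well-order fibre $n$ by repeatedly removing the element that $\lambda(n)$ chooses from what remains. Then $\lambda(n)$ chooses $g$ from $\{g':g'\ge g\}$.

Take a transient $\le$-walk whose $i$-th edge leaves a node $g_i$ of type $n_i$. Put $X_i=\{g':g'\ge g_i\}$, and define $s_i\in\mathbb N^{n_i+1}$ by
$$s_i(k)=|\{j\ge i:n_j=k\}|.$$
Then $s_i\rightsquigarrow s_{i+1}$, and $X_{i+1}$ contains a successor of $g_i$. The positions $(X_i,\iota(s_i))$ thus form a play allowed by the positional strategy, so the walk is good. ∎

Call an order $\preceq$ *$k$-safe* if:

- **(O1)** every finite $\preceq$-walk above $k$ from $g$ to $g'$ that spells a bad loop satisfies $g'\preceq g$;
- **(O2)** every failing $\preceq$-walk above $k$ has only finitely many strict jumps.

**Lemma A.6.** *Condition (O1) implies (O2) for walks that are not transient.*

*Proof.* Cut a tail into pieces from $g_i$ to $g_{i+1}$ that spell bad loops. By (O1) and well-foundedness, the $g_i$ are eventually equivalent. Close such a late piece with a jump from $g_{i+1}$ to $g_i$.

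If the piece had a strict jump from $g$ to $g'$, the rest of the closed walk would lead from $g'$ to $g$ and spell a bad loop. Then (O1) would give $g\preceq g'$, a contradiction. ∎

We now coarsen $\le$. On the fibres $n\ge k$, put $g'\trianglelefteq_k g$ if some finite $\le$-walk above $k$ leads from $g$ to $g'$ and spells a trivial path or a bad loop. Replacing a jump by such a walk is called *expanding* it.

**Lemma A.7.** *The relation $\trianglelefteq_k$ is a $k$-safe order.*

*Proof.* It is transitive by Lemma A.2(a). It contains $\le$, so it is total and its strict part is contained in $<$. Hence it is well-founded. Expanding all jumps and applying Lemma A.2(a) proves (O1).

For (O2), expand the neutral jumps of a failing walk and keep its strict jumps. By Lemma A.2(c), the result is a failing $\le$-walk above $k$. It is not transient, by Lemma A.5. It is also a $\trianglelefteq_k$-walk, so Lemma A.6 applies. ∎

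A node of type $k$ is *clean* if no path of $S$ above $k$ starts in it and spells a bad loop.

**Lemma A.8.** *For each defined type $k$, there is a $(k+1)$-safe order $\preceq_k$ on the fibres $n\ge k$ with the following properties.*

- *If $k$ is unshared, all nodes in fibre $k$ are equivalent.*
- *Take a $\preceq_k$-walk above $k$ that visits $k$ infinitely often and is wide or ultimately periodic. If $k$ is unshared, assume that its edges from type $k$ start in clean nodes. Then the walk is good.*

*Proof.* **Signatures.** We give each node $g$ of type $k$ a signature $\mathrm{sig}(g)$ in a well-ordered set $\Gamma$. We also define relations $\alpha\xrightarrow{\ell}\beta$ on $\Gamma$, for $\ell$ a loop at $k$ or trivial. For trivial $\ell$, the relation is $\alpha\ge\beta$. We require:

- **(Q1)** A path of $S$ above $k$ from $g$ to $g'$, both of type $k$, that spells $\ell$ gives $\mathrm{sig}(g)\xrightarrow{\ell}\mathrm{sig}(g')$. For unshared $k$, this is required only for clean $g$.
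- **(Q2)** Arrows compose.
- **(Q3)** A loop $\ell$ with $\alpha\xrightarrow{\ell}\alpha$ is good. So is every wide branch spelled by an infinite chain of arrows.
- **(Q4)** If $\alpha\xrightarrow{\ell}\beta$ does not hold for a loop $\ell$, then $\beta\xrightarrow{w}\alpha$ for some $w$ with $\ell w$ bad.

For unshared $k$, take $\Gamma$ to be a singleton, with an arrow for each good loop. The requirements follow from Lemma A.2(a) and (S1), with $w$ trivial in (Q4).

For shared $k$, use the classical parity signatures (Emerson and Jutla 1991) for the map $\pi$ of Lemma A.3. For odd $j$, relate nodes $g,g'$ of type $k$ if a path of $S$ of priority $j$ leads from $g$ to $g'$. By (G2), this relation has no infinite chain. Let $\rho_j$ be its ordinal rank.

Let $\mathrm{sig}(g)$ list the $\rho_j(g)$, largest $j$ first, and order signatures lexicographically. Write $\alpha|_j$ for the entries of index at least $j$. Put $\alpha\xrightarrow{\ell}\beta$ if $\alpha|_{\pi(\ell)}\ge\beta|_{\pi(\ell)}$, strictly when $\pi(\ell)$ is odd.

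A path of priority $j$ cannot increase $\rho_i$ for $i\ge j$, and it decreases $\rho_j$ if $j$ is odd. This gives (Q1), and (Q2) is immediate. An infinite chain with odd greatest recurring priority $j$ would make $\alpha|_j$ decrease forever, which gives (Q3).

For (Q4), let $j=\pi(\ell)$. If $j$ is even, then $\alpha|_j<\beta|_j$, so priority $j+1$ occurs and any $w$ of that priority works. If $j$ is odd, then $\alpha|_j\le\beta|_j$. Take $w$ of priority $j-1$, or trivial if $j$ is the least priority.

**The order.** Order fibre $k$ by signatures. An *approach* is a path of $S$ whose last node has type $k$ and whose other nodes have larger types. For $g$ of type $n>k$, let $P(g)$ be the set of pairs $(\alpha,p)$, with $\alpha\in\Gamma$ and $p$ a path of $D$ from $k$ to $n$, such that
$$\alpha\xrightarrow{pa}\mathrm{sig}(g'')\quad\text{for every approach $a$ from $g$, with endpoint $g''$.}$$
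Put $g'\preceq_k g$ if $P(g')\supseteq P(g)$. Two facts will be used repeatedly.

- **(P1)** If $(\alpha,p)\in P(g)$ and a $\preceq_k$-walk above $k+1$ from $g$ to $g'$ spells $u$, then $(\alpha,pu)\in P(g')$.
- **(P2)** If $(\alpha,p)\notin P(g)$, there is a path $d$ such that $pd$ is a bad loop and $\alpha'\xrightarrow{p'd}\alpha$ for all $(\alpha',p')\in P(g)$.

Fact (P1) is immediate for single edges and jumps. For (P2), take an approach $a$ witnessing $(\alpha,p)\notin P(g)$, take $w$ from (Q4), and put $d=aw$. If $k$ is unshared, then $d=a$, and we choose $a$ without repeated nodes. This is possible because closed subpaths are good, so deleting them keeps $pa$ bad by Lemma A.2(a).

**Totality.** Suppose $(\alpha,p)\in P(g)\setminus P(g')$ and $(\alpha',p')\in P(g')\setminus P(g)$. By (P2), there are $d,d'$ with $p'd$ and $pd'$ bad and
$$\alpha\xrightarrow{pd}\alpha'\xrightarrow{p'd'}\alpha.$$
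Then $pdp'd'$ is good, while its rotation $(dp')(d'p)$ is bad. This is impossible.

**An auxiliary branch.** Suppose that $(\alpha_i,p_i)\notin P(g_i)$ and $(\alpha_i,p_iu_i)\in P(g_{i+1})$ for all $i$. Take $d_i$ from (P2) for $g_i$ and $(\alpha_i,p_i)$. Each $d_ip_i$ is then a bad loop, and $\alpha_i\xrightarrow{p_iu_id_{i+1}}\alpha_{i+1}$. By (Q3), the branch
$$d_0p_0u_0\,d_1p_1u_1\cdots\tag{$*$}$$
is good if it is wide.

**Well-foundedness.** Suppose $P(g_0)\subsetneq P(g_1)\subsetneq\cdots$. Choose $(\alpha_i,p_i)\in P(g_{i+1})\setminus P(g_i)$ and let each $u_i$ be trivial. Then $(*)$ fails, so it cannot be wide, by Lemma A.2(b).

Hence $k$ is unshared, and almost all $d_i$ stay within one finite set of unshared types. Their lengths are bounded by (G3), so $d_i=d_j$ as paths of $D$ for some $i<j$. But $p_id_i$ is bad, whereas $(\alpha_i,p_i)\in P(g_j)$ makes $p_id_j$ good.

**Safety.** For (O1), let a walk from $g$ to $g'$ spell a bad loop $\ell$, and suppose $(\alpha,p)\in P(g)\setminus P(g')$. By (P1) and (P2), some bad loop $pd$ satisfies $\alpha\xrightarrow{p\ell d}\alpha$. Then $p\ell d$ is good by (Q3) and bad by Lemma A.2(a), a contradiction.

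For (O2), Lemma A.6 leaves only bad transient walks. Suppose one has infinitely many strict jumps, the $i$-th from $g_i$ to $g_i'$. Choose $(\alpha_i,p_i)\in P(g_i')\setminus P(g_i)$, and let $u_i$ be the path spelled between $g_i'$ and $g_{i+1}$. By (P1), we can form $(*)$. It is wide and therefore good. It also arises by inserting bad loops into the bad branch $u_0u_1\cdots$, contradicting (S2).

**Returns to $k$.** Consider a walk as in the statement. If an edge $e$ leads from a node $g$ of type $k$ to a node $g'$ of larger type, then $(\mathrm{sig}(g),e)\in P(g')$ by (Q1). By (P1), the piece up to the next visit to $k$ gives an arrow between the signatures of its endpoints. Edges and jumps within fibre $k$ give arrows directly.

A tail of the walk is thus spelled by a chain of arrows. If it is wide, it is good by (Q3). Otherwise $k$ is unshared and a period is a concatenation of good loops, so the walk is again good. ∎

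We now select minimal occurrences, following the general method of Grädel and Walukiewicz (2006).

**Proposition A.9.** *Theorem 5.4 holds for Boolean schemes.*

*Proof.* Order fibre $n$ lexicographically by the finite list
$$\trianglelefteq_0,\ \preceq_0,\ \trianglelefteq_1,\ \preceq_1,\ \dots,\ \trianglelefteq_n,\ \preceq_n.$$
For each defined position $x$ represented in $S$, choose a minimal node $h(x)$ among those over $x$.

If the type $n$ of $x$ is unshared, we can choose $h(x)$ clean. Indeed, a path above $n$ from $h(x)$ that spells a bad loop ends over $x$. By (O1) and the first property in Lemma A.8, its endpoint is no larger in any listed order, so it is minimal too. This replacement cannot continue forever, since no branch of $S$ fails.

Let $\mathbf T$ play at $x$ the case of $h(x)$. All finite plays are good by (G2). Suppose some infinite play is bad. By Lemma A.1, we may take it to be wide or ultimately periodic, and in either case it fails. It gives a walk that follows an edge from $h(x_i)$ and then jumps to $h(x_{i+1})$. No jump increases the lexicographic order.

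We claim that, for every $k$, some tail of this walk is above $k$ and has only neutral jumps for the orders of index less than $k$. This is trivial for $k=0$.

Such a tail for $k$ is a $\trianglelefteq_k$-walk. By Lemma A.7, its jumps are eventually $\trianglelefteq_k$-neutral, and from then on it is a $\preceq_k$-walk. Since it is bad, Lemma A.8 shows that it visits $k$ only finitely often. By $(k+1)$-safety, its jumps are eventually $\preceq_k$-neutral. This proves the claim.

The walk is therefore transient. Moreover, on a tail, its $i$-th jump is $\trianglelefteq_{k_i}$-neutral for some sequence $k_i\to\infty$. Expand that jump into a $\le$-walk above $k_i$. Each type occurs in only finitely many expansions, so the result is a transient $\le$-walk. It fails by Lemma A.2(c), contradicting Lemma A.5.

Thus $\mathbf T$ has one positional strategy that wins from all of $X_{\mathbf T}$. Symmetrically, $\mathbf F$ has one for $X_{\mathbf F}$. They form an optimal pair. ∎

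### The results of Section 5

Finite chains of residuals, and loops that improve the residual, also appear in the edge-coloured setting (Bouyer et al. 2023; Casares and Ohlmann 2024).

*Proof of Theorem 5.4.* **A Boolean scheme.** Call a residual *proper* if it is neither empty nor the set of all branches from its type. If $R$ is a residual at $z$ and $e$ is an edge from $z$ to a defined type, then $e^{-1}R=\{b:eb\in R\}$ is a residual.

Define $D'$ with defined types $(z,R)$ for proper $R$, and open types $(z,+)$ and $(z,-)$. An edge $e$ from $z$ to $z'$ gives an edge from $(z,R)$ to:

- $(z',+)$, if $R$ contains all branches beginning with $e$;
- $(z',-)$, if it contains none of them;
- $(z',e^{-1}R)$ otherwise.

A branch from $(z,R)$ is good if its projection, extended arbitrarily to a branch of $D$ when necessary, lies in $R$. This is a countable Boolean scheme. The same product turns $G$ into an arena $G'$ over $D'$.

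Only finitely many types lie over each $z$, and $(z,R)$ is shared exactly when $z$ is. Projection therefore preserves loops, transience and wideness. So $D',G'$ satisfy hypotheses 1 and 2.

For hypothesis 3, take a transient arena over $D'$ and project its types to $D$. Continue each leaf that now has a defined type along a copy of some branch. In front of each position of former type $(z,R)$, attach a copy of a path $p$ with $R=\{b:\mathrm{val}(pb)\ge_t\theta\}$ for some $\theta$. This gives a transient arena over $D$. Its positional optimal pair restricts to one for the given arena: the winner at each position is decided by whether the value at the start of the attached path is at least $\theta$.

Proposition A.9 now gives a positional optimal pair $(\sigma',\tau')$ for $G'$.

**Back to $G$.** Let $R_x$ be the least residual that $\mathbf T$ wins at $x$, counting the full set as won and the empty set as lost. Let $\sigma$ play at $x$ as $\sigma'$ does at $(x,R_x)$, and arbitrarily if $R_x$ is full. We claim that every play from $x$ allowed by $\sigma$ lies in $R_x$.

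Consider an allowed step $x\to y$ spelling $e$. If $y$ is open, then $e\in R_x$. Otherwise
$$e^{-1}R_x\supseteq R_y.\tag{1}$$
Call the step *slack* if this inclusion is strict.

Suppose that $x_0x_1\cdots$ violates the claim. By (1), so does each tail. The play is therefore infinite, and every $R_{x_i}$ is proper. It has infinitely many slack steps, since a tail without them would lift to a play won by $\sigma'$. By Lemma A.1, we may assume that it is wide or ultimately periodic.

For each $x$ on the play, choose a branch $o_x$ outside $R_x$ but inside every larger residual. If a segment $q$ of the play leads from $x$ to $y$ and ends with a slack step, then (1) gives
$$q\,o_y\in R_x.\tag{2}$$

First suppose the play is transient. Take a copy of it, and let $\mathbf T$ choose at its $i$-th position between continuing and leaving along a copy of $o_{x_i}$. Attach in front of that position a path defining $R_{x_i}$, as above. This arena is transient.

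By (2), $\mathbf T$ can achieve $R_{x_i}$ from position $i$, but leaving at $i$ does not achieve it. A positional optimal strategy therefore never leaves. It achieves $R_{x_0}$, a contradiction.

Now suppose the play is not transient. Some pair $(z,R)$ of a type and a residual $R_{x_i}$ recurs. Cut a tail at occurrences of this pair into loops that each contain a slack step. In the ultimately periodic case, take all these loops equal.

Write one such loop as $\ell=qq'$, where $q$ ends with a slack step into $y$. By (2) and (1), $q'q\,o_y\in R_y$, whereas $o_y\notin R_y$. Selectivity with $M=N=\{q'q\}$ and $K=\{o_y\}$ gives $(q'q)^\omega\in R_y$. By (1), $\ell^\omega\in R$. So the tail lies in $R$, by (S1) or by periodicity. This contradiction proves the claim.

Thus $\sigma$ keeps every play from $x$ inside every residual that $\mathbf T$ wins at $x$. Symmetrically, some positional $\tau$ keeps every play outside all the other residuals. Applying this to the residuals $\{b:\mathrm{val}(b)\ge_t\theta\}$ shows that $(\sigma,\tau)$ is optimal. ∎

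*Proof of Proposition 5.5.* (a) Compare branches from the same type by the residuals that contain them. This is a total preorder with finitely many classes. It is preserved by prefixing an edge, and $\mathrm{val}$ is monotone in it.

Every maximal path of a transient arena now reaches a forced position. We can therefore assign a path $b_x$ to each position by well-founded recursion. At a forced position, take its unique maximal path. At any other position $x$, let $\mathbf F$ choose from each case a $y$ minimising $(x\to y)b_y$, and let $\mathbf T$ choose a case maximising the result. Let $b_x$ be that result. By induction, these choices guarantee at least $b_x$ for $\mathbf T$ and at most $b_x$ for $\mathbf F$.

(b) Stop a play on its first step into a forced position, at which point its value is known. Unstopped plays are transient, so each threshold $\theta$ gives a parity game with terminal outcomes. At each position, let each player use the positional strategy for the best threshold that this player wins there. Along a play, that threshold can only improve. The play thus eventually follows a single winning strategy, and transitivity gives optimality. ∎

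*Proof of Theorem 5.7.* The implication from 1 to 2 is trivial, and 3 implies 1 by Theorem 5.4. Assume 2.

In each arena below, attach in front of the initial position a copy of every finite path leading to its type. A positional optimal strategy must then be optimal after every prefix.

Let $\mathcal C$ be a nonempty set of branches from $z$, and let one player choose among copies of them. If $\mathbf T$ chooses, some member of $\mathcal C$ lies in every residual that meets $\mathcal C$. If $\mathbf F$ chooses, some member lies outside every residual that does not contain $\mathcal C$.

The first property excludes incomparable residuals $R,R'$: take one branch from each of $R\setminus R'$ and $R'\setminus R$. It also excludes $R_0\supsetneq R_1\supsetneq\cdots$: take one branch from each $R_i\setminus R_{i+1}$. The second property similarly excludes infinite increasing chains. Hence $D$ is weakly monotone.

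For (S1), attach copies of the loops $\ell_i$ to one position. For (S2), take a copy of $c$ and attach a copy of $\ell_i$ at its $i$-th position. In both arenas $b$ is a play, and positional choices produce only the branches listed in the condition. Giving all choices to $\mathbf T$ yields $b^*$, and giving them to $\mathbf F$ yields $b_*$. ∎

### The results of Section 6

*Proof of Proposition 6.1.* Let $(\sigma,\tau)$ be optimal, with values $v$. The strategy $\sigma$ gives a graph-like justification of $x$ of value at least $v(x)$, which unfolds to a tree-like one. Every justification of $x$ contains a branch allowed by $\tau$. Hence both supported values equal $v(x)$.

By (C1), $\tau$ gives a justification of ${\sim}x$ whose branches are negations of plays allowed by $\tau$. Thus $v({\sim}x)\ge_t{\sim}v(x)$.

By (C2), we can construct, step by step, a branch $b$ from $x$ such that $\sigma$ allows both $b$ and ${\sim}b$. Thus $v({\sim}x)\le_t{\sim}\mathcal I(\mathcal B(b))\le_t{\sim}v(x)$. ∎

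*Proof of Proposition 6.3.* Each $\mathcal B_{\gamma,\delta}$ is transitive and respects negation. Type each fact by itself.

We show that in (S1) and (S2), one of the listed branches has exactly the value of $b$. If (S2) inserts only finitely many loops, $c$ does. Otherwise there are three cases.

- If $b$ changes sign infinitely often, then some loop changes sign or $c$ does so infinitely often.
- If $b$ is transient with a tail of constant sign, then we are in (S2), and $c$ is transient with a tail of that sign.
- If $b$ is not transient and has a tail of constant sign, then some loop has that sign throughout.

So the evaluation is $\omega$-selective, and hence selective.

For a threshold $\theta$, give sign-changing edges priority $2$ if $\mathbf u\ge_t\theta$, and $3$ otherwise. Give edges between positive facts priority $0$ if $\delta\ge_t\theta$, and $1$ otherwise. Treat edges between negative facts likewise, using ${\sim}\delta$. The evaluation is thus parity at infinity, and Corollary 6.2 applies. ∎
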